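# The Multiobjective Proximal Gradient Subproblem on Symmetric Hadamard Manifolds: A Sharp Transition from Convexity to NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Each iteration of the multiobjective proximal gradient algorithm on a Hadamard manifold solves a subproblem on a tangent space, and this subproblem need not be convex. We determine when it is tractable on symmetric Hadamard manifolds. Suppose that the smooth terms have globally $L$-Lipschitz gradients, that the nonsmooth terms are geodesically convex, and that $l$ is the proximal parameter. There is an absolute constant $\lambda_*\in(1.07,1.44)$ with the following property. If $l>\lambda_*L$, every subproblem, viewed on the manifold, is geodesically strongly convex. For every fixed ratio $l/L<\lambda_*$, the subproblem is NP-hard on products of hyperbolic planes. Both facts come from a sharp threshold $\rho_*\approx2.1244$ for a curvature-weighted gradient norm divided by $l$. Above this threshold the subproblem is also NP-hard on hyperbolic spaces and on positive definite matrices. For a common polyhedral constraint in hyperbolic space, we find the exact threshold of polynomial-time approximability.

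**Keywords:** Hadamard manifold, multiobjective optimization, proximal gradient algorithm, geodesic convexity, NP-hardness

## 1. Introduction

Many nonconvex or constrained problems become geodesically convex under a suitable Riemannian metric. The Hadamard manifolds that occur most often in this way are hyperbolic spaces, positive definite matrices, and their products. All of them are symmetric spaces.

The proximal gradient algorithm is useful for nonsmooth problems because its Euclidean subproblem is strongly convex. Tanabe, Fukuda and Yamashita [2, 3] developed its multiobjective version. The paper [1] carried that version to Hadamard manifolds, with proximal parameter $l>L$, and obtained a linear rate under a Polyak–Łojasiewicz (PL) inequality. It treats the subproblem as strongly convex on the tangent space, but the convexity assertion behind this is false in general (Remark 1).

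The same subproblem occurs with one objective. Huang and Wei [4] ask only for a stationary point of it, and their $O(1/k)$ rate assumes retraction convexity. Martínez-Rubio, Roux and Pokutta [5] use its global minimizer to obtain a curvature-free linear rate, and warn that computing it could be hard. They repeat this warning in [6], where the step gives nearly optimal gradient complexity for min-max problems. The underlying difficulty is that the linear models $\langle a,\exp_x^{-1}(\cdot)\rangle$ are all affine only on flat manifolds; see Kristály et al. [7] and Wang, Li and Yao [8]. Bergmann et al. [9] use a different, intrinsic step, and their rates depend on curvature. These works leave open whether the original step can be computed.

Motivated by this question (especially by [1, 5]), we answer it on symmetric Hadamard manifolds, for any number of objectives with geodesically convex nonsmooth terms. The answer depends on one number $\rho$, the largest curvature-weighted gradient norm divided by $l$.

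- If $\rho\le\rho_*\approx2.1244$, the subproblem is geodesically convex on the whole manifold. The constant is the same, and is sharp, on every nonflat symmetric Hadamard manifold (Theorems 1 and 2).
- If the gradients are globally $L$-Lipschitz, this condition holds at every point once $l>\lambda_*L$. Here $1.07<\lambda_*<1.44$, independently of dimension and curvature. If the smooth terms are also convex, $l\ge L/2$ suffices (Theorem 2).
- For every fixed rational $\rho>\rho_*$, the subproblem is NP-hard on hyperbolic spaces and on positive definite matrices. For every fixed $l/L<\lambda_*$, it is NP-hard on products of hyperbolic planes (Theorems 3 and 4). The transition therefore lies strictly inside the range $l>L$ used in [1].
- For a common polyhedral constraint in hyperbolic space, we determine the approximation threshold exactly. For general convex constraints given by a projection oracle, beating this factor takes exponentially many queries (Theorem 4).

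In all hardness statements the dimension is part of the input.

Section 2 collects the preliminaries. Section 3 contains the convexity and complexity analyses. Section 4 concludes.

## 2. Preliminaries

For the geometric facts in this section, see [10, 11]. Let $M$ be a Hadamard manifold with distance $d$ and curvature tensor $R$. The map $\exp_x^{-1}:M\to T_xM$ is $1$-Lipschitz. So is the metric projection $\pi_C$ onto a nonempty closed convex set $C$, and $d(\cdot,C)$ is convex.

**Definition 1.** A function $f:M\to\mathbb R$ is *convex with modulus* $\mu\ge0$ if $f(\gamma(t))-\mu t^2/2$ is convex for every unit-speed geodesic $\gamma$. It is *strongly convex* if this holds with some $\mu>0$.

**Definition 2.** A $C^1$ function $f$ has an *$L$-Lipschitz gradient* if $\|P_{x,y}\operatorname{grad}f(x)-\operatorname{grad}f(y)\|\le Ld(x,y)$ for all $x,y\in M$, where $P_{x,y}$ is parallel transport along the geodesic. In that case
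$$f(\exp_xv)\le f(x)+\langle\operatorname{grad}f(x),v\rangle+\tfrac L2\|v\|^2. \tag{1}$$

**Definition 3.** The manifold $M$ is *symmetric* if $\nabla R=0$. For $a\in T_xM$, put
$$\nu(a)=\|R(\cdot,a)a\|_{\rm op}^{1/2}.$$

On the hyperbolic space $\mathbb H^n$ of curvature $-1$, we have $\nu(a)=\|a\|$. On a product, $\nu$ is the maximum over the factors. Let $\mathcal P_n$ be the positive definite matrices with the metric $\frac12\operatorname{tr}(X^{-1}UX^{-1}V)$. At the identity, $\nu(a)=\frac12(\lambda_{\max}(a)-\lambda_{\min}(a))$.

A symmetric Hadamard manifold is the product of a Euclidean space and a symmetric space of noncompact type. For a space of noncompact type, let $G$ be the identity component of its isometry group. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at $x$, with $\mathfrak p=T_xM$. Then $\exp_xv=e^v\cdot x$, and every element of $G$ has the form $ke^z$, where $k$ fixes $x$ and $z\in\mathfrak p$.

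The metric extends to an inner product on $\mathfrak g$ for which each such $\operatorname{Ad}_k$ is orthogonal and each $\operatorname{ad}_v$, $v\in\mathfrak p$, is symmetric. Moreover $R(\xi,v)v=-\operatorname{ad}_v^2\xi$ and $\nu(v)=\|\operatorname{ad}_v\|_{\rm op}$. Put
$$\zeta(s)=s\coth s,\qquad \zeta(0)=1.$$
The Jacobi equation has constant coefficients, and it gives
$$\operatorname{Hess}_x\tfrac12d^2(\exp_xv,\cdot)[\xi,\xi]=\langle\zeta(\operatorname{ad}_v)\xi,\xi\rangle. \tag{2}$$

In the Klein model, $\mathbb H^n$ is the open unit ball $\mathbb B\subset\mathbb R^n$ and geodesics are straight segments. Write $|\cdot|$ for the Euclidean norm. If $r=d(0,y)$, then
$$|y|=\tanh r,\qquad \exp_0^{-1}y=\zeta(r)\,y. \tag{3}$$

## 3. The multiobjective proximal gradient algorithm on symmetric Hadamard manifolds

### 3.1. The algorithm and convexity analysis

Consider the problem
$$\min_{x\in M}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_i=f_i+g_i,$$
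where each $f_i$ is $C^1$ and each $g_i:M\to\mathbb R$ is convex. For $l>0$ and $v\in T_xM$, define as in [1]
$$\psi_x(v)=\max_i\{\langle\operatorname{grad}f_i(x),v\rangle+g_i(\exp_xv)-g_i(x)\},\qquad \varphi_{l,x}(v)=\psi_x(v)+\tfrac l2\|v\|^2.$$
The subproblem and the regularized merit function are
$$\min_{v\in T_xM}\varphi_{l,x}(v),\qquad u_l(x)=-\min_{v\in T_xM}\varphi_{l,x}(v). \tag{4}$$
A minimizer exists because $\varphi_{l,x}$ is continuous and coercive.

**Algorithm 1** ([1]; the gradients are assumed $L$-Lipschitz).

- Step 1. Choose $l>L$ and $x_0\in M$. Set $k=0$.
- Step 2. Compute a minimizer $v_k$ of (4) at $x=x_k$.
- Step 3. If $v_k=0$, stop.
- Step 4. Set $x_{k+1}=\exp_{x_k}v_k$, increase $k$ by one, and return to Step 2.

**Remark 1.** Contrary to an assertion in [1], $\psi_x$ need not be convex. In the Klein model of $\mathbb H^2$, take $x=0$, $m=1$ and $g_1=d(\cdot,\{y_1\le1/2\})$. The zero set of $g_1\circ\exp_x$ contains the rays at angles $\pm\pi/3$, but not the whole ray at angle $0$. So this set is not convex.

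We look for convexity on $M$ instead. Fix $x\in M$ and $a\in T_xM$, and put
$$h_a(y)=\langle a,\exp_x^{-1}y\rangle,\qquad E(y)=\tfrac12d^2(x,y).$$
The Hessian of $h_a$ is described by the kernel
$$\Phi(s,t)=\frac{\zeta(s)-\zeta(t)}{\sinh(s-t)},\qquad \Phi(s,s)=\zeta'(s).$$

**Lemma 1.** Let $M$ be symmetric of noncompact type. Let $y=\exp_xv$ and $w=(e^v)_*\xi\in T_yM$. Decompose $\xi=\sum_s\xi_s$ in $\mathfrak g$, where $\operatorname{ad}_v\xi_s=s\xi_s$. Then
$$\operatorname{Hess}_yE[w,w]=\sum_s\zeta(s)\|\xi_s\|^2,\qquad \operatorname{Hess}_yh_a[w,w]=\sum_{s,t}\Phi(s,t)\langle\operatorname{ad}_a\xi_s,\xi_t\rangle. \tag{5}$$

*Proof.* Since $E\circ e^{\varepsilon a}=\frac12d^2(\exp_x(-\varepsilon a),\cdot)$, we have $h_a=\frac{d}{d\varepsilon}\big|_0E\circ e^{\varepsilon a}$.

Put $S=\operatorname{ad}_v$ and $A=\operatorname{ad}_a$, and write $p=e^{\varepsilon a}e^v=ke^z$. Then $E\circ p=\frac12d^2(\exp_x(-z),\cdot)$ and
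$$e^{2\operatorname{ad}_z}=\operatorname{Ad}_p^{\mathsf T}\operatorname{Ad}_p=e^Se^{2\varepsilon A}e^S.$$
Because $e^v$ is an isometry, (2) gives
$$\operatorname{Hess}_y(E\circ e^{\varepsilon a})[w,w]=\operatorname{Hess}_x(E\circ p)[\xi,\xi]=\big\langle\zeta\big(\tfrac12\log(e^Se^{2\varepsilon A}e^S)\big)\xi,\xi\big\rangle.$$
At $\varepsilon=0$ this is the first formula. Now differentiate at $\varepsilon=0$ by the Daleckii–Krein formula [12, Theorem V.3.3]. The coefficient of $\langle A\xi_s,\xi_t\rangle$ is
$$2e^{s+t}\,\frac{\zeta(s)-\zeta(t)}{e^{2s}-e^{2t}}=\Phi(s,t).\qquad\square$$

We shall bound (5) by splitting $\Phi$ into positive semidefinite kernels, a standard technique for operator inequalities [13]. The splitting must lose nothing at the maximum of $\zeta'/\zeta$, so we first locate that point.

**Lemma 2.** The function $\zeta''$ is positive, even and log-concave, and $|\zeta'|\le1$. The function $\zeta'/\zeta$ has exactly one critical point $s_0$ in $(0,\infty)$, which is its maximum point.

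*Proof.* Let $H$ be meromorphic on the strip $|\operatorname{Im}z|\le\pi/2$ and real on the real axis. Suppose it has finitely many poles, none on the boundary, and grows at most linearly. For real $s,t$, the residue theorem on the strip gives
$$\sum\operatorname{Res}\frac{H(z)}{\sinh(z-s)\sinh(z-t)}=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}H(r+i\pi/2)}{\cosh(r-s)\cosh(r-t)}\,dr. \tag{6}$$
Take $H=\zeta$ and $t=s$, and use $\zeta(r+i\pi/2)=(r+i\pi/2)\tanh r$. This gives
$$\zeta'=\tanh*\tfrac12\operatorname{sech}^2,\qquad \zeta''=\operatorname{sech}^2*\tfrac12\operatorname{sech}^2.$$
Convolution preserves log-concavity, so the first assertion follows. In particular, on $[0,\infty)$ the function $\zeta''$ is nonincreasing, with $\zeta''(0)=2/3$, and $\theta=-\zeta'''/\zeta''$ is nonnegative and nondecreasing.

The positive function $\zeta'/\zeta$ tends to zero at $0$ and at $\infty$, so it has a maximum. Let $s_1$ be any critical point, with critical value $\kappa_1$. Then $\kappa_1\zeta-\zeta'$ has a double zero at $s_1$ and has second derivative $(\kappa_1+\theta)\zeta''>0$. It is therefore positive elsewhere on $[0,\infty)$, so $s_1$ is the unique maximum point. $\square$

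Define
$$c=\zeta(s_0),\qquad b=\zeta'(s_0),\qquad \kappa=\frac bc,\qquad \rho_*=\frac1\kappa=\min_{s>0}\frac{\zeta(s)}{\zeta'(s)}\approx2.1244.$$
The point $s_0$ solves $\sinh^22s=4s^2\cosh2s$ and lies in $(1.3380,1.3381)$. We also have
$$\zeta''=\frac{2(\zeta-1)}{\sinh^2s},\qquad \theta=2\coth s-\frac{\zeta'}{\zeta-1}.$$
The following values are correct to within $2\cdot10^{-4}$:
$$\begin{gathered}c=1.5359,\quad b=0.7230,\quad \kappa=0.4707,\quad \zeta''(s_0)=0.3403,\quad (b\sinh^2s_0)^{-1}=0.4392,\\ \zeta(0.7)=1.1582,\quad \zeta'(0.7)=0.4382,\quad \zeta''(0.7)=0.5500,\quad \theta(0.7)=0.5401.\end{gathered} \tag{7}$$

**Lemma 3.** Let
$$\omega(r)=\frac{\tanh r}{(r\tanh r-c)^2+\frac{\pi^2}4\tanh^2r}.$$
Then $\Phi=\Phi_+-\Phi_-$, where, with removable singularities filled in,
$$\Phi_\pm(s,t)=(\zeta(s)-c)(\zeta(t)-c)\left[\frac1{b\sinh(s\mp s_0)\sinh(t\mp s_0)}+\int_0^\infty\frac{\omega(r)\,dr}{2\cosh(s\mp r)\cosh(t\mp r)}\right].$$

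*Proof.* The expansion $\zeta(z)=1+2\sum_{j\ge1}z^2/(z^2+\pi^2j^2)$ shows that $\operatorname{Im}\zeta(z)$ has the sign of $\operatorname{Im}z^2$. Also $\zeta(ir)=r\cot r\le1<c$ for $|r|\le\pi/2$. Hence the only zeros of $\zeta-c$ in the closed strip are the simple zeros $\pm s_0$.

Apply (6) to $H=-1/(\zeta-c)$, with $s,t,s_0,-s_0$ distinct. The residues at $s$ and $t$ add up to
$$\frac{\Phi(s,t)}{(\zeta(s)-c)(\zeta(t)-c)}.$$
The residue at $\pm s_0$ is $\mp\big(b\sinh(s\mp s_0)\sinh(t\mp s_0)\big)^{-1}$. Finally, $\operatorname{Im}H(r+i\pi/2)=\frac\pi2\omega(r)$, and $\omega$ is odd. This proves the identity for such $s,t$, and continuity gives the remaining cases. $\square$

**Lemma 4.** For every real $s$, we have $\Phi_+(s,s)+\Phi_-(s,s)\le\kappa\zeta(s)$.

*Proof.* Both sides are even, so let $s\ge0$. Put $D=\kappa\zeta-\zeta'$. Since $\Phi_+(s,s)-\Phi_-(s,s)=\zeta'(s)$, the claim is $2\Phi_-(s,s)\le D(s)$.

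By the Cauchy–Schwarz inequality, the denominator of $\omega(r)$ is at least $c^2/(1+4r^2/\pi^2)$. Thus $\omega(r)\le c^{-2}(\tanh r+4r^2/\pi^2)$ for $r\ge0$, and
$$\int_0^\infty\frac{\omega(r)\,dr}{2\cosh^2(s+r)}\le2e^{-2s}\int_0^\infty\omega(r)e^{-2r}dr\le\frac{2e^{-2s}}{c^2}\Big(\log2-\frac12+\frac1{\pi^2}\Big)\le0.26\,e^{-2s}.$$
Also $\sinh(s+s_0)\ge e^s\sinh s_0$, so the other term in the bracket defining $\Phi_-(s,s)$ is at most $0.44\,e^{-2s}$. It therefore suffices to prove
$$D(s)\ge1.4\,e^{-2s}(\zeta(s)-c)^2. \tag{8}$$
We use $D(s_0)=D'(s_0)=0$ and $D''=(\kappa+\theta)\zeta''$. By (7), $1<\kappa+\theta(0.7)<1.02$.

*Case $0\le s\le0.7$.* Here
$$(D'+2D)'=(\kappa+\theta-2)\zeta''+2\kappa\zeta'\le-0.98\,\zeta''(0.7)+0.95\,\zeta'(0.7)<0.$$
So the derivative of $e^{2s}D$ can change sign only from positive to negative, and $e^{2s}D$ is smallest at an endpoint. Both endpoint values exceed $0.43$. On the other hand, $1.4(\zeta(s)-c)^2\le1.4(c-1)^2<0.41$.

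*Case $0.7\le s\le s_0$.* Here $D''\ge\zeta''(s_0)>0.34$, so $D(s)\ge0.17(s-s_0)^2$. Let
$$\sigma(s)=\frac{c-\zeta(s)}{s_0-s}=\int_0^1\zeta'\big((1-\tau)s+\tau s_0\big)\,d\tau.$$
Then $\sigma(0.7)<0.6$ and $\sigma'\le1/3$, so $\sigma(s)\le0.6\,e^{s-0.7}$. The right side of (8) is thus at most $1.4\cdot0.36\,e^{-1.4}(s-s_0)^2\le0.13(s-s_0)^2$.

*Case $s\ge s_0$.* On $[s_0,s]$ we have $D''\ge\zeta''(s)\ge8(c-1)e^{-2s}$. Since $|\zeta'|\le1$,
$$D(s)\ge4(c-1)e^{-2s}(s-s_0)^2\ge2e^{-2s}(\zeta(s)-c)^2.$$
This proves (8). $\square$

**Theorem 1.** Let $M$ be a symmetric Hadamard manifold, $x\in M$ and $a\in T_xM$. For all $y\in M$ and $w\in T_yM$,
$$\big|\operatorname{Hess}_yh_a[w,w]\big|\le\frac{\nu(a)}{\rho_*}\operatorname{Hess}_yE[w,w]. \tag{9}$$
For $l>0$, the function $h_a+lE$ is convex on $M$ if and only if $\nu(a)\le\rho_*l$. In that case it is convex with modulus $l-\nu(a)/\rho_*$.

*Proof.* A Euclidean factor adds an affine function to $h_a$ and a convex function to $E$, and it does not affect $\nu$. So we may assume that $M$ is of noncompact type.

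By Lemma 3, each of $\Phi_\pm(s,t)$ has the form $\int q_r(s)q_r(t)\,d\mu(r)$, with real functions $q_r$ and a positive measure $\mu$. In the notation of Lemma 1,
$$\Big|\sum_{s,t}\Phi_\pm(s,t)\langle A\xi_s,\xi_t\rangle\Big|=\Big|\int\langle Aq_r(S)\xi,q_r(S)\xi\rangle\,d\mu(r)\Big|\le\nu(a)\sum_s\Phi_\pm(s,s)\|\xi_s\|^2.$$
Adding the two estimates and applying Lemma 4 and (5) gives (9). Since $\operatorname{Hess}E[w,w]\ge\|w\|^2$, sufficiency and the stated modulus follow.

For necessity, let $\nu=\nu(a)>0$. Take $v=-s_0a/\nu$ and a unit vector $\xi\in\mathfrak p$ with $A^2\xi=\nu^2\xi$. Then $\xi=\xi_{s_0}+\xi_{-s_0}$ and $A\xi_{\pm s_0}=\mp\nu\xi_{\pm s_0}$. By (5),
$$\operatorname{Hess}_y(h_a+lE)[w,w]=lc-\nu b,$$
which is negative when $\nu>\rho_*l$. $\square$

**Remark 2.** Bounded curvature cannot replace symmetry. Give the plane the metric $dr^2+J^2d\vartheta^2$, where
$$J=r+\sum_{j\ge1}\chi_j(r)(2+\sin n_j\vartheta).$$
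Here $\chi_j$ is smooth, vanishes on $[0,j]$, and satisfies $0<\chi_j''\le2^{-j}/3$ on $(j,\infty)$. The curvature $-J_{rr}/J$ lies in $[-1,0]$. For $h_a=r\cos\vartheta$,
$$\operatorname{Hess}h_a[\partial_\vartheta,\partial_\vartheta]=(JJ_r-r)\cos\vartheta+\frac{J_\vartheta}J\,r\sin\vartheta,\qquad \operatorname{Hess}E[\partial_\vartheta,\partial_\vartheta]=rJJ_r.$$
On the circle $r=j+1$, the bounds on $J$ and $J_r$ do not depend on the frequencies. Choosing the integers $n_j$ successively large therefore makes the ratio of these Hessians less than $-j$ somewhere on that circle. Then $h_a+lE$ is nonconvex for every $l$.

Next we show that a Lipschitz gradient bounds $\nu(\operatorname{grad}f)$. That negative curvature restricts smooth convex functions was observed earlier by Criscitiello and Boumal [14]. Define
$$\Lambda=\sup\{\|\operatorname{grad}f(x)\|:\ x\in\mathbb H^2,\ f:\mathbb H^2\to\mathbb R\text{ has a $1$-Lipschitz gradient}\},\qquad \lambda_*=\Lambda/\rho_*.$$

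**Lemma 5.** We have $2.29\le\Lambda\le3.05$, and hence $1.07<\lambda_*<1.44$. If $f$ has an $L$-Lipschitz gradient on a symmetric Hadamard manifold, then $\nu(\operatorname{grad}f(x))\le\Lambda L$ for all $x$. If $f$ is also convex, then $\nu(\operatorname{grad}f(x))\le L$.

*Proof.* First let $M=\mathbb H^2$, and suppose that $\beta=\|\operatorname{grad}f(x)\|>Lr$. The gradient has norm at least $\beta-Lr$ on the disc of radius $r$ about $x$. Along the boundary circle, its direction turns relative to a parallel field at rate at most $L/(\beta-Lr)$. Since it has no zero in the disc, the Gauss–Bonnet theorem shows that the total turning equals the area in absolute value. Hence
$$2\pi(\cosh r-1)\le\frac{2\pi L\sinh r}{\beta-Lr},\qquad\text{that is,}\qquad \beta\le L\Big(r+\coth\frac r2\Big).$$
Taking $r=1.32$ gives $\Lambda\le3.05$.

For the lower bound, let $s$ be the signed distance to a hyperplane through $x$ in any $\mathbb H^n$, and set
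$$f=\Psi(s),\qquad \Psi'(s)=\max\{2.29-|s|,0\}. \tag{10}$$
The gradient is locally Lipschitz, and almost everywhere the Hessian has eigenvalues $\Psi''(s)$ and $\Psi'(s)\tanh s$. Both lie in $[-1,1]$, because $\min_{s>0}(s+\coth s)=\operatorname{arsinh}1+\sqrt2>2.29$. So $\Lambda\ge2.29$.

Now let $f$ be convex on $\mathbb H^2$, and let $\gamma$ be the unit-speed geodesic from $x$ in the gradient direction. The derivative of $\phi=f\circ\gamma$ is nondecreasing and, by the first paragraph, bounded. So it has a finite limit $\beta_\infty\ge\|\operatorname{grad}f(x)\|$.

Let $y_\pm$ be the two points at distance $\varepsilon$ from $\gamma(T+r)$ on the perpendicular geodesic. Their distance $r_\varepsilon$ from $\gamma(T)$ satisfies $\cosh r_\varepsilon=\cosh r\cosh\varepsilon$. Bound the average of $f(y_\pm)$ below by convexity at $\gamma(T)$, using (3), and above by (1). This gives
$$\phi(T)+\phi'(T)\tanh r\,\zeta(r_\varepsilon)\le\phi(T+r)+\tfrac L2\varepsilon^2.$$
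Letting $T\to\infty$ yields $\beta_\infty\tanh r\,(\zeta(r_\varepsilon)-\zeta(r))\le L\varepsilon^2/2$. Since $r_\varepsilon=r+\frac12\varepsilon^2\coth r+O(\varepsilon^4)$, we obtain $\beta_\infty\zeta'(r)\le L$. Letting $r\to\infty$ gives $\beta_\infty\le L$.

Finally, let $M$ be any symmetric Hadamard manifold, and let $a=\operatorname{grad}f(x)$ satisfy $\nu(a)>0$. Restrict $f$ to the factor of noncompact type through $x$. Choose a maximal abelian subspace of $\mathfrak p$ containing $a$, and a restricted root $\alpha$ with $\alpha(a)=\nu(a)$.

The $\mathfrak{sl}_2$-subalgebra associated with $\alpha$ gives a complete totally geodesic plane through $x$. This plane has curvature $-\|\alpha\|^2$ and is tangent to the vector dual to $\alpha$. The restriction of $f$ to it has an $L$-Lipschitz gradient, whose norm at $x$ is at least $\alpha(a)/\|\alpha\|$. Rescaling the bounds for $\mathbb H^2$ shows that this norm is at most $\Lambda L/\|\alpha\|$, and at most $L/\|\alpha\|$ if $f$ is convex. $\square$

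The parameter governing the subproblem is
$$\rho_l(x)=\frac1l\max_i\nu(\operatorname{grad}f_i(x)).$$

**Theorem 2.** Let $M$ be a symmetric Hadamard manifold, and let the $g_i$ be convex.

(i) If $\rho_l(x)\le\rho_*$, then $\varphi_{l,x}\circ\exp_x^{-1}$ is convex on $M$ with modulus $l(1-\rho_l(x)/\rho_*)$.

(ii) Suppose that all $f_i$ have $L$-Lipschitz gradients on $M$ and that $l>\lambda_*L$. Then, for every $x$, this function is strongly convex with modulus $l-\lambda_*L$. Thus (4) has exactly one local minimizer, and it is global. If the $f_i$ are also convex, $\lambda_*$ may be replaced by $1/\rho_*<1/2$.

(iii) If $\rho=\rho_l(x)>\rho_*$, then the subproblem with parameter $l'=l\rho/\rho_*$ is convex on $M$. Each of its minimizers $v'$ satisfies $\varphi_{l,x}(v')\le-(\rho_*/\rho)\,u_l(x)$.

*Proof.* With $a_i=\operatorname{grad}f_i(x)$,
$$\varphi_{l,x}\circ\exp_x^{-1}=\max_i\{h_{a_i}+lE+g_i-g_i(x)\}.$$
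Theorem 1 gives (i), and Lemma 5 then gives (ii).

For (iii), convexity follows from (i). Let $\tau=l/l'\le1$. Convexity of $g_i$ along geodesics from $x$ gives $\psi_x(\tau v)\le\tau\psi_x(v)$, so $\varphi_{l',x}(\tau v)\le\tau\varphi_{l,x}(v)$. Hence
$$l'u_{l'}(x)\ge l\,u_l(x)\qquad\text{whenever } l'\ge l. \tag{11}$$
The claim follows because $\varphi_{l,x}\le\varphi_{l',x}$. $\square$

**Remark 3.** Convexity makes the subproblem solvable. Suppose that the curvature is at least $-K$, the $g_i$ are $B$-Lipschitz, and $\|a_i\|\le B$. The minimizers lie within distance $4B/l$ of $x$, and the objective is $6B$-Lipschitz on that ball. In case (i), the projected subgradient method of Zhang and Sra [15] therefore reaches accuracy $\varepsilon$ in
$$O\big(\zeta(8\sqrt KB/l)\,B^4/(l\varepsilon)^2\big)$$
steps, independently of the dimension.

### 3.2. Complexity analysis

We now show that the thresholds of Theorem 2 are also computational thresholds.

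**Definition 4.** For $\Gamma\ge1$, a *$\Gamma$-approximate step* is a vector $v$ with $-\varphi_{l,x}(v)\ge u_l(x)/\Gamma$. To *approximate $u_l(x)$ within $\Gamma$* is to output a number in $[u_l(x)/\Gamma,\,u_l(x)]$.

In the explicit instances below, evaluating $g_i$ is a convex program that can be solved to any accuracy in polynomial time. Hardness of approximating $u_l(x)$ therefore implies hardness of finding an approximate step.

**Remark 4.** The factor $\Gamma$ enters the convergence rate directly. Let $u_0(x)=\sup_y\min_i\{F_i(x)-F_i(y)\}$, and assume the PL inequality $Lu_L\ge c_0u_0$ of [1, 3]. By (1) and (11), a $\Gamma$-approximate step with $l\ge L$ decreases every $F_i$ by at least $c_0u_0(x_k)/(\Gamma l)$. As in [3], this gives
$$u_0(x_{k+1})\le\Big(1-\frac{c_0}{\Gamma l}\Big)u_0(x_k).$$

We need a gap form of the hardness of norm maximization over polytopes, which goes back to Bellare and Rogaway [16] and Brieden [17]. We include a derivation of the form used here.

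**Lemma 6.** For each $\delta\in(0,1)$ there is $\gamma_0>0$ for which the following problem is NP-hard. The input is a polytope $P\subset[0,1]^N$ containing $0$, given by rational inequalities, and a perfect square $T\ge\gamma_0N$. The task is to distinguish
$$\text{(a) }\max_{z\in P}|z|^2\ge T\qquad\text{from}\qquad\text{(b) }\max_{z\in P}|z|^2\le\delta^2T.$$

*Proof.* Put $\eta=\delta^2/2$. By the PCP and parallel repetition theorems [18, 19], there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given a bipartite graph with a relation $R_e\subset\Sigma^2$ on each edge, decide whether some labeling of the vertices satisfies all edges, or every labeling satisfies at most a fraction $\eta$ of them.

Let $V$ be the vertex set. Repeat all edges equally often, so that their number $T$ is a square and $|V|\le\eta T$. Introduce nonnegative variables $p_{v\alpha}$ for $v\in V$, $\alpha\in\Sigma$, and $q_{e\alpha\beta}$ for $e=vv'$, $(\alpha,\beta)\in R_e$. Define $P$ by
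$$\sum_\alpha p_{v\alpha}\le1,\qquad q_{e\alpha\beta}\le p_{v\alpha},\qquad q_{e\alpha\beta}\le p_{v'\beta}.$$
Then $N\le2|\Sigma|^2T$, and a labeling that satisfies all edges gives (a).

In the other case, label the vertices independently at random, with probabilities at least $p_{v\alpha}$. This shows that $\sum q_{e\alpha\beta}^2\le\sum p_{v\alpha}p_{v'\beta}\le\eta T$. Also $\sum p_{v\alpha}^2\le|V|\le\eta T$, so (b) holds. $\square$

Both reductions below use the function
$$w_t(r)=\rho\tanh t\;\zeta(r)-\tfrac12r^2,\qquad r\ge t>0.$$
By (3), with $x=0$, this is the value of $h_{\rho e_1}-E$ at a point $y$ of the Klein model with $y_1=\tanh t$ and $d(0,y)=r$. Note that
$$w_t(t)=\rho t-\tfrac12t^2,\qquad w_t'(t)=\tanh t\,\big(\rho\zeta'(t)-\zeta(t)\big). \tag{12}$$

**Theorem 3.** (i) Fix a rational $\rho>\rho_*$. There is $\Gamma>1$ such that approximating $u_l(x)$ within $\Gamma$ is NP-hard, both on $(\mathbb H^2)^N$ and on $\mathcal P_{2N}$. This holds for instances with $m=1$, $\rho_l(x)=\rho$, and $g_1$ a multiple of the distance to a polytope in a flat.

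(ii) Fix $0<\lambda<\lambda_*$. On $(\mathbb H^2)^N$, hardness within some $\Gamma>1$ holds with $l=\lambda L$ and with $f_1$ having a globally $L$-Lipschitz gradient. If $\lambda<1/\rho_*$, then $f_1$ can also be taken convex.

*Proof.* (i) Take $l=1$. Choose a rational $t$ near $s_0$ with $\rho\zeta'(t)>\zeta(t)$. In the Klein model of $\mathbb H^2$, parametrize the line $y_1=\tanh t$ as a unit-speed geodesic $\gamma$, with $\gamma(0)$ on the first axis.

The function $q(s)=(h_{\rho e_1}-E)(\gamma(s))$ equals $w_t(r)$, where $\cosh r=\cosh t\cosh s$. It is smooth and even, and (12) gives $q''(0)=\rho\zeta'(t)-\zeta(t)>0$. So there are rational $\beta,\sigma>0$ with
$$\beta s^2\le q(s)-q(0)\le2\beta s^2\qquad(|s|\le\sigma). \tag{13}$$

Take $P$ and $T$ from Lemma 6 with $\delta=1/2$. In $(\mathbb H^2)^N$, set
$$x=(0,\dots,0),\qquad a=\operatorname{grad}f_1(x)=-\rho(e_1,\dots,e_1),\qquad C=\{(\gamma(\sigma z_j))_{j=1}^N:z\in P\}.$$
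The product of the $N$ geodesics is a totally geodesic flat, so $C$ is convex. Let $g_1=\tau\,d(\cdot,C)$ with $\tau=\lceil(\rho+t+\sigma)\sqrt N\rceil$, and let $W=-h_a-E$. For any $y$, with $p=\pi_Cy$,
$$W(y)\le W(p)+\big(\|a\|+d(x,p)\big)d(y,p)\le W(p)+g_1(y).$$
Therefore $u_1(x)=g_1(x)+\max_CW$, where $g_1(x)=\tau t\sqrt N$.

Put $U=\tau t\sqrt N+Nq(0)$, which is positive and $O(N)$. By (13),
$$u_1(x)\ge U+\beta\sigma^2T\ \text{ in case (a)},\qquad u_1(x)\le U+\tfrac12\beta\sigma^2T\ \text{ in case (b)}.$$
Since $T\ge\gamma_0N$, the ratio of these bounds is at least a constant greater than $1$. This proves the claim for $(\mathbb H^2)^N$.

The block diagonal matrices with $2\times2$ blocks of determinant one form a totally geodesic copy of $(\mathbb H^2)^N$ in $\mathcal P_{2N}$. There $x$ is the identity and $a=-\rho\operatorname{diag}(1,-1,\dots,1,-1)$, so again $\nu(a)=\rho$. The argument applies unchanged, with $d(\cdot,C)$ taken in $\mathcal P_{2N}$.

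(ii) Put $L=1/\lambda$ and choose a rational $\rho\in(\rho_*,\Lambda L)$. By the definition of $\Lambda$, after scaling and an isometry, some $f$ on $\mathbb H^2$ has an $L$-Lipschitz gradient and $\operatorname{grad}f(0)=-\rho e_1$. Use $f_1(y)=\sum_jf(y_j)$ in (i). Its gradient is again $L$-Lipschitz.

If $\lambda<1/\rho_*$, choose $\rho\in(\rho_*,L)$ and let $f$ be $\rho$ times a Busemann function. This function is convex, and its Hessian has norm $\rho$. $\square$

In hyperbolic space the loss beyond the threshold can be determined exactly. Define
$$\Gamma(\rho)=\sup_{0<t\le\rho,\ r\ge t}\frac{w_t(r)}{w_t(t)}.$$

**Theorem 4.** Fix a rational $\rho>0$. In the Klein model of $\mathbb H^n$, consider (4) with
$$x=0,\qquad l=1,\qquad \|\operatorname{grad}f_i(x)\|\le\rho,\qquad g_i=\rho\,d(\cdot,C)\quad(i=1,\dots,m),$$
where $C$ is closed, convex and contains $x$. In (i) and (ii), the gradients are rational and $C=Q\cap\mathbb B$ for a polyhedron $Q$ given by rational inequalities.

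(i) For any $m$, a step with $-\varphi_{1,x}(v)\ge u_1(x)/\Gamma(\rho)-\varepsilon$ can be computed in time polynomial in the input size and $1/\varepsilon$.

(ii) For each fixed $1\le\Gamma<\Gamma(\rho)$, approximating $u_1(x)$ within $\Gamma$ is NP-hard. This holds even if $m=1$ and a sufficiently small constant additive error is allowed.

(iii) Let $C$ be accessible only through $\pi_C$, and fix $1\le\Gamma<\Gamma(\rho)$. Any randomized algorithm that approximates $u_1(x)$ within $\Gamma$ with probability at least $2/3$ needs $e^{\Omega(n)}$ queries, even if $m=1$.

Moreover, $\Gamma(\rho)=1$ if and only if $\rho\le\rho_*$, and $\Gamma(\rho)\ge0.29\rho$.

*Proof.* If $\rho\le\rho_*$, then $w_t'(r)\le\tanh r\,(\rho\zeta'(r)-\zeta(r))\le0$ for $r\ge t$, so $\Gamma(\rho)=1\ge0.29\rho$. If $\rho>\rho_*$, then (12) at $t=s_0$ gives $\Gamma(\rho)>1$. In that case, taking $t=1$ and $r=\rho\tanh1$ and using $\zeta(r)\ge r$ gives $\Gamma(\rho)\ge\frac12\rho\tanh^21\ge0.29\rho$.

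Let $\mu(y)=\min_i\langle-\operatorname{grad}f_i(x),y\rangle$ and
$$W(y)=\mu(y)\zeta(r)-\tfrac12r^2,\qquad r=d(0,y).$$
By (3), the first term is $\rho$-Lipschitz on $\mathbb H^n$. Also $\pi_C$ does not increase $r$. Hence $W(\pi_Cy)\ge W(y)-\rho\,d(y,C)$. So the penalty is exact, and $u_1(x)=\max_CW$.

(i) Let $\eta\in(0,1)$ be rational. For each $k\in\{\eta^2,2\eta^2,\dots\}\cap(0,1)$, solve the convex quadratic program
$$\min\{|y|^2:\ y\in Q,\ \mu(y)\ge\rho k\}. \tag{14}$$
Among $0$ and the solutions lying in $\mathbb B$, take a point $y$ with the largest $W$, evaluated to accuracy $\eta$. Return $v=\exp_x^{-1}y$.

Let $y^*$ maximize $W$ on $C$. Along a ray from $0$ we have $W=\beta r-r^2/2$ with $\beta\le\rho$, so $d(0,y^*)\le\rho$. On this ball, $W$ is Lipschitz in Klein coordinates with a constant depending only on $\rho$. If $\mu(y^*)\le\rho\eta$, then $u_1(x)=O(\eta)$ and the point $0$ suffices.

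Otherwise there is $\tau\in[1-\eta,1]$ such that $y'=\tau y^*$ satisfies $\mu(y')=\rho k$ for a grid value $k=\tanh t$. Then $W(y')\ge u_1(x)-O(\eta)$. We may assume $W(y')\ge0$, since otherwise $0$ again suffices.

The solution $y''$ of (14) also has $\mu(y'')=\rho k$, as it could otherwise be shortened. The distances of $y'$ and $y''$ from $0$ therefore satisfy $t\le r''\le r'\le\rho$. By Lemma 2, $\zeta'(r)/r$ is nonincreasing, so $w_t'$ can change sign only from positive to negative. Consequently
$$W(y'')=w_t(r'')\ge\min\{w_t(t),w_t(r')\}\ge W(y')/\Gamma(\rho).$$
Taking $\eta$ to be a small multiple of $\varepsilon$ proves (i).

(ii) Let $m=1$ and $\operatorname{grad}f_1(x)=-\rho e_1$. Choose $0<t\le\rho$ and $r\ge t$ such that $k=\tanh t$ is rational and $w_t(r)>\Gamma w_t(t)$. For a closed convex set $Z\subset\mathbb R^{n-1}$ containing $0$, put
$$C_Z=([0,k]\times Z)\cap\mathbb B.$$

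If $Z$ contains a vector of norm at least $1$, then $C_Z$ contains a point with $y_1=k$ at distance $r$ from $0$. Hence $u_1(x)\ge w_t(r)$.

If $Z$ lies in the ball $Z_0$ of radius $\delta$ about $0$, then $u_1(x)\le w_t(t)+o(1)$ as $\delta\to0$, uniformly in $n$. Indeed, $W$ is a continuous function of $y_1$ and $|(y_2,\dots,y_n)|$, and its maximum on the segment $[0,k]e_1$ is $w_t(t)$.

Fix $\delta$ so small that $k^2+\delta^2<1$ and the two bounds have ratio greater than $\Gamma$. Both bounds are constants. Applying Lemma 6 with $Z=P/\sqrt T$ proves (ii).

(iii) Keep these constants. Let $e$ be a uniformly random unit vector in $\mathbb R^{n-1}$, and let $Z_e=\operatorname{conv}(Z_0\cup\{e\})$. The algorithm must distinguish $C_{Z_0}$ from $C_{Z_e}$. Fix its random choices and run it on $C_{Z_0}$.

A query in $C_{Z_0}$ has the same answer for both sets. For a query $y\notin C_{Z_0}$, let $p$ be its projection. The hyperplane through $p$ orthogonal to the geodesic $[p,y]$ bounds a half-space containing $C_{Z_0}$. In Klein coordinates $(z_1,z')$, this half-space has the form
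$$\alpha z_1+\langle\beta,z'\rangle\le\alpha_0,\qquad\text{where }\max\{\alpha k,0\}+\delta|\beta|\le\alpha_0.$$
If $\langle\beta,e\rangle\le\delta|\beta|$, it also contains $C_{Z_e}$, and the projection of $y$ onto $C_{Z_e}$ is again $p$.

By the standard spherical cap bound, this condition fails with probability at most $e^{-(n-1)\delta^2/2}$. The two runs must differ with probability at least $1/3$. A union bound shows that at least $\frac13e^{(n-1)\delta^2/2}$ queries are needed. $\square$

**Remark 5.** Hiding a direction in this way is the classical argument for oracle lower bounds on radii of convex bodies [20]. The projection $\pi_C$ supplies the value, a subgradient and the intrinsic proximal map of $g_1$, so (iii) also holds for those oracles. For $\rho_*<\rho<2.29$, a multiple of (10) realizes the hard instances with $l>L$. Thus Step 2 of Algorithm 1 can be hard on $\mathbb H^n$ itself under the hypotheses of [1]. Finally, $\Gamma(\rho)\ge0.29\rho$ shows that the general factor $\rho/\rho_*<0.48\rho$ of Theorem 2(iii) has the optimal order.

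## 4. Conclusion

On symmetric Hadamard manifolds, the multiobjective proximal gradient subproblem with convex nonsmooth terms is geodesically convex up to the threshold $\rho_*$. Beyond it, the subproblem is NP-hard on hyperbolic spaces and on positive definite matrices. For globally $L$-Lipschitz gradients, the condition $l>L$ does not make the step tractable, whereas $l\ge1.44L$ makes it a strongly convex problem in every dimension and at every curvature scale.

Two questions remain. The constant $\lambda_*=\Lambda/\rho_*$ is characterized exactly, but we have only bounded its numerical value. The exact approximation threshold is known only for the hyperbolic problems of Theorem 4; over all symmetric Hadamard manifolds and convex regularizers, it is determined up to a constant factor.
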